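# Greedy Projection for Learning-Based Control – From Exact Permanence to Unbounded Errors on a Linear Plant

Claude

*Autonomous unpublished manuscript*

## Abstract

Calliess showed that a model-reference controller whose model is learned by a no-regret algorithm keeps its tracking error small for arbitrarily long stretches of time. We determine how far this guarantee can be improved for the learner used in that work, Greedy Projection, with step sizes proportional to $t^{-\alpha}$, $0<\alpha<1$. All plants are noise-free and lie in the model class.

For bounded features, quiet stretches of non-decreasing length $g(n)$ are guaranteed to recur if and only if $\sum_n n^{-\alpha}/g(n)=\infty$. We then construct a linear time-invariant plant with six states and two unknown parameters. From an open set of initial conditions, its regret is $o(T^\alpha)$ and yet its state has peaks of size $t^{\alpha/2-o(1)}$. Normalising the gradient raises the peaks to $\exp(t^{\alpha-o(1)})$. Both exponents are optimal for the regulation of linear plants, the first among trajectories whose gradient steps eventually do not overshoot. The examples tolerate small changes of the initial state, the initial estimate and the true parameter, but their features are specially structured.

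## 1 Introduction

A controller that learns online must decide how strongly to react to each new prediction error. Online optimisation suggests reacting less and less, typically with step size $1/\sqrt t$. In a feedback loop this has a side effect. While the plant is quiet, the learner receives almost no gradient, but its step size keeps shrinking. An unstable mode that surfaces late therefore meets a learner that has become slow.

Calliess [4] analysed such loops by means of *convergence with increasing permanence* (i.p.), which requires the error to stay below every threshold for arbitrarily long periods. By [4, Thm. 5], every no-regret learner achieves this if the plant lies in the model class and the model errors are uniformly bounded. That paper asks whether rates or stronger conclusions follow from boundedness, Lipschitz continuity or convexity. Its example separating i.p.-convergence from classical convergence is a sequence of numbers, which leaves open whether a control loop can behave in this way.

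We answer these questions for Greedy Projection [15], the learner used in the simulations of [4]. For the usual step size $\eta/\sqrt t$, the answers are as follows.

- **Bounded features.** Infinitely often, the error stays small from time $n$ to time $n+\sqrt n\log n$. On a smooth three-state plant with a suitable convergent reference, this fails for $\sqrt n(\log n)^{1+\delta}$, for any $\delta>0$. Even with a constant set point, that plant bursts forever from an open set of initial conditions.
- **Linear features.** On one fixed linear plant, from an open set of initial conditions, the error converges with i.p. and the regret is $o(\sqrt T)$. Nevertheless, the error reaches $t^{1/4-o(1)}$ infinitely often. With a normalised gradient it reaches $\exp(t^{1/2-o(1)})$.

The second result is our main contribution. A small *constant* normalised step size regulates the same plant from every initial condition. We show that decay at any rate $t^{-\alpha}$ with $0<\alpha<1$ can destroy even boundedness. To our knowledge, instability caused by a vanishing step size alone has not previously been shown for a noise-free, exactly modelled linear plant.

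Sec. 2 makes permanence quantitative. Sec. 3 reviews earlier work, specifies the controller and records upper bounds. Sec. 4 states the two theorems and describes the plants. The longer derivations follow the conclusions.

## 2 Degrees of Permanence

**Definition 1 (Permanence $g$).** Let $g:\mathbb N\to\mathbb N$ be non-decreasing. A sequence $(e_t)$ *vanishes with permanence $g$* if, for every $\epsilon>0$, there are infinitely many $n$ such that $\|e_t\|\le\epsilon$ for all $t\in(n,n+g(n)]$.

Thus i.p.-convergence to zero is permanence $g$ for every constant $g$, whereas classical convergence implies permanence $g$ for all $g$.

**Example 1.** As in [4, Ex. 1], consider a sequence that spikes at the powers of two. Let $e_t=1$ at those times and $e_t=0$ otherwise. It vanishes with permanence $\max(n-1,1)$, but not with permanence $n$.

**Lemma 1.** *Let $(\eta_t)$ be positive and non-increasing. If $\sum_t\eta_t\|e_t\|^2<\infty$ and $\sum_t\eta_t/g(t)=\infty$, then $(e_t)$ vanishes with permanence $g$.*

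*Proof.* Otherwise there are $\epsilon>0$ and times $t_k<t_{k+1}\le t_k+g(t_k)$ with $\|e_{t_k}\|>\epsilon$. By monotonicity,
$$\sum_{t_k\le t<t_{k+1}}\frac{\eta_t}{g(t)}\le\eta_{t_k}\le\epsilon^{-2}\eta_{t_k}\|e_{t_k}\|^2 .$$
Summing over $k$ gives a contradiction. ∎

## 3 Greedy Projection in the Loop

### 3.1 Background: Step Sizes, Regret and Bursting

For exactly modelled plants, normalised gradient laws with non-vanishing gain give bounded states and asymptotic tracking [8]. Boveiri and Mohajerin Esfahani [3] recently obtained such guarantees for mirror descent with a Polyak-type step. They stress the role of the step size when the features are unbounded. Regret bounds for adaptive controllers appear in [2, 6], and Gibson and Acharya [7] contrast the vanishing step sizes of online learning with those used in control.

Conditions under which regret bounds imply stability are studied in [10]. In the other direction, Ho [9, Prop. 10] shows that slowly growing regret is compatible with an unbounded peak in a scalar problem with adversarial disturbances. The classical examples of bursting and instability likewise involve disturbances or unmodelled dynamics [1, 5, 13, 14]. Our examples have neither, and they concern a standard learning rule.

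Two ideas in our constructions have precedents. Quiet periods that grow ever longer are characteristic of attracting heteroclinic cycles [11]. Adaptation that settles at the edge of stability has been studied for noisy systems in [12].

### 3.2 The Controller

Let $\Phi$ be a known matrix-valued feature map, $\Theta$ a compact convex set and $\theta^*\in\Theta$ an unknown parameter. Given a reference $(\xi_t)$ and a matrix $M$ with spectral radius below one, consider
$$x_{t+1}=\Phi(x_t)\theta^*+u_t,\qquad u_t=\xi_{t+1}+Me_t-\Phi(x_t)\theta_t,\qquad e_t:=x_t-\xi_t. \tag{1}$$
With $w_t:=\theta^*-\theta_t$, this gives the error dynamics of [4, Sec. 4]:
$$e_{t+1}=Me_t+d_t,\qquad d_t=\Phi(x_t)w_t. \tag{2}$$

The stage loss is $\ell_t(\theta)=\|\Phi(x_t)(\theta^*-\theta)\|^2$. Since $\ell_t(\theta^*)=0$, the external regret is $\mathcal R(T)=\sum_{t\le T}\|d_t\|^2$. The estimate is updated by
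$$\theta_{t+1}=\Pi_\Theta\bigl(\theta_t-\mu_t\nabla\ell_t(\theta_t)\bigr),\qquad \mu_t=\frac{\eta_t}{1+\nu\|x_t\|^2},\qquad \eta_t=\eta t^{-\alpha}, \tag{3}$$
where $\Pi_\Theta$ is the Euclidean projection. Throughout, $\eta>0$, $0<\alpha<1$ and $\nu\ge0$. The case $\nu=0$ is Greedy Projection, and $\nu>0$ is its normalised form. We call $(x_1,\theta_1,\theta^*)$ the *initial data*.

**Remark 1.** Every loop (1) arises from an Euler-discretised second-order plant, as considered in [4]. Take $P_{t+1}=P_t+\tau S_t$ and $S_{t+1}=S_t+\tau(f_t+\tilde u_t)$, and set
$$x_t=P_t+\tau S_t,\qquad f_t=\tau^{-2}\Phi(x_t)\theta^*,\qquad \tilde u_t=\tau^{-2}(u_t-x_t-\tau S_t).$$
Then (1) holds and $P_{t+1}=x_t$. The loss changes by a constant factor, which can be absorbed into $\eta$.

### 3.3 What the Update Guarantees

We say that a trajectory *eventually does not overshoot* if
$$\mu_t\|\Phi(x_t)\|^2\le\tfrac12\quad\text{for all large }t. \tag{4}$$
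This is automatic if $\Phi$ is bounded, or if $\Phi$ is linear and $\nu>0$. The following bounds come from the standard Lyapunov argument (cf. [7, 8]).

**Lemma 2.**

*(a) If $\nu=0$ and (4) holds, then $\sum_t\eta_t\|e_t\|^2<\infty$ and $\mathcal R(T)=o(T^\alpha)$. In particular, $\|e_t\|=o(t^{\alpha/2})$.*

*(b) If $\nu>0$, $\Phi$ is linear and $\xi\equiv0$, then*
$$\sum_{t\le T}\frac{\|d_t\|^2}{1+\nu\|x_t\|^2}=o(T^\alpha)\qquad\text{and}\qquad\log(1+\|e_t\|)=o(t^\alpha).$$

## 4 Limits of Model-Reference Adaptive Control with Greedy Projection

Our first theorem stays within the hypotheses of [4, Thm. 5] and identifies the guaranteed permanence exactly.

**Theorem 1 (Bounded features).** *Let $\nu=0$ and let $g:\mathbb N\to\mathbb N$ be non-decreasing.*

*(a) If $\sum_t t^{-\alpha}/g(t)=\infty$ and $\Phi$ is bounded, then every error trajectory vanishes with permanence $g$.*

*For the plant of Sec. 4.1, which has three states, one unknown parameter and a smooth, bounded, Lipschitz feature map, the following hold.*

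*(b) If $\sum_t t^{-\alpha}/g(t)<\infty$, there are a reference converging monotonically to zero and a non-empty open set of initial data for which*
$$\max_{n<t\le n+g(n)}\|e_t\|>1\quad\text{for all large }n.$$

*(c) For $\xi\equiv0$, there is a non-empty open set of initial data for which $\|e_{t_k}\|>1$ along a sequence with $\frac32t_k\le t_{k+1}\le3t_k$ for all large $k$.*

Linear features do not satisfy the boundedness hypothesis of [4, Thm. 5]. For them, i.p.-convergence can coexist with peaks that attain the exponents of Lem. 2.

**Theorem 2 (A linear plant).** *Consider the linear time-invariant plant of Sec. 4.2, which has six states and two unknown parameters, with $\xi\equiv0$. For all $\eta>0$, $\alpha\in(0,1)$ and $\nu\ge0$, there is a non-empty open set of initial data, containing points with $\theta_1=0$ and arbitrarily small $x_1$, on which the following hold.*

*(a) The estimate $\theta_t$ converges, $\mu_t\|\Phi(x_t)\|^2\to0$, and $e_t$ converges to zero with increasing permanence. In particular, Lem. 2 applies.*

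*(b) If $\nu=0$, then for some constant $C$ and infinitely many $t$,*
$$\|e_t\|\ge t^{\alpha/2}\exp\bigl(-C\sqrt{\log t}\bigr).$$

*(c) If $\nu>0$, then for some constant $C$ and infinitely many $t$,*
$$\log\|e_t\|\ge t^{\alpha}\exp\bigl(-C\sqrt{\log t}\bigr).$$

### 4.1 Example – a plant with bounded features

Let $\sigma$ be smooth and compactly supported, with $\sigma(v)=v$ on $[0,40]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $x=(q,y,z)$, put
$$\Phi(x)=\bigl(\chi(y)\sigma(q)+\sigma(z),\,0,\,0\bigr)^\top,\qquad Mx=(0,\,q,\,z/2),\qquad\Theta=[-4,4].$$
With reference $\xi_t=(0,0,\zeta_t)$, the closed loop is
$$q_{t+1}=w_t\bigl(\chi(y_t)\sigma(q_t)+\sigma(z_t)\bigr),\qquad y_{t+1}=q_t,\qquad z_t=\zeta_t+2^{1-t}(z_1-\zeta_1). \tag{5}$$
The coordinate $q$ grows until $\chi$ switches it off, and then restarts from the small value supplied by $z$.

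### 4.2 Example – a linear plant

The state consists of two blocks $(q_i,y_i,z_i)$, $i=1,2$. We always write $j=3-i$. Let
$$v_1=\tfrac16(1,\sqrt{35}),\qquad v_2=\tfrac16(1,-\sqrt{35}),\qquad\beta=\tfrac{17}{18}.$$
These are unit vectors with $\langle v_1,v_2\rangle=-\beta$. For $w\in\mathbb R^2$, let $r_i=\langle v_i,w\rangle$. Define $\Phi$ and $M$ blockwise by
$$\bigl(\Phi(x)w\bigr)_i=\Bigl(r_jz_i,\ \ r_iq_i,\ \ \tfrac{3r_i+4r_j}{7}\,y_i\Bigr),\qquad (Mx)_i=\Bigl(q_i-\tfrac18z_i,\ -q_i,\ -y_i\Bigr).$$
Each block of $M$ has characteristic polynomial $\lambda^3-\lambda^2+\frac18$. Its roots are $\frac12$ and $(1\pm\sqrt5)/4$, so $M$ is stable. Let $\Theta$ be the disc of radius $10$ about the origin. The closed loop is
$$q_i^+=q_i+\bigl(r_j-\tfrac18\bigr)z_i,\qquad y_i^+=(r_i-1)q_i,\qquad z_i^+=\Bigl(\tfrac{3r_i+4r_j}{7}-1\Bigr)y_i. \tag{6}$$

We use coordinates $p=(p_1,p_2)$ defined by $w=(6,0)+p_1v_1+p_2v_2$. Then
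$$r_i=1+p_i-\beta p_j,\qquad \tfrac{3r_i+4r_j}{7}-1=\tfrac1{18}(3p_j-2p_i).$$
For small $p$, the growth rate of block $i$ is approximately the product of the three coefficients in (6):
$$a_i(p):=\tfrac1{18}(p_i-\beta p_j)(3p_j-2p_i)\bigl(\tfrac78+p_j-\beta p_i\bigr). \tag{7}$$

Informally, the example works as follows. For small positive $p$, block 1 is unstable when $\beta<p_1/p_2<\frac32$. A burst in that block lowers $p_1$ and barely moves $p_2$. We chose $\beta$ so that
$$\int_{2/3}^{3/2}(v-\beta)(3-2v)\,dv=0 .$$
As a result, a burst that starts with $p_1/p_2$ just below $\frac32$ ends with $p_1/p_2$ just above $\frac23$. This is the starting configuration with the blocks exchanged and the scale $s=p_2$ multiplied by about $\frac23$.

In that configuration, one block grows at a rate of order $s^3$ while the other decays at a rate of order $s^2$. Each wait therefore exceeds the previous one by a factor of order $1/s$. The step size falls much faster than $s$ does, and ever larger states are needed to move the estimate. Sec. 6.3 makes this argument rigorous.

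**Remark 2.** The learner does not lack information. The matrix $\Phi(x)$ has rank two whenever $q_1y_1\ne0$, so one such transition determines $\theta^*$.

## 5 Conclusions

For Greedy Projection with step size $\eta t^{-\alpha}$ and bounded features, the guarantee of [4] improves to permanence $g$ exactly when $\sum_t t^{-\alpha}/g(t)$ diverges. It does not improve to classical convergence. On linear plants even boundedness can fail, with peaks that attain the exponents of the upper bounds.

These limits belong to the vanishing step size and do not apply to every learner. Our open sets concern the initial data, and we make no claim about perturbations of $\Phi$ or $M$, or about process noise. It remains open whether unbounded errors occur on an open set for generic linear features, or for plants with a single input.

## 6 Supplementary material

### 6.1 Derivation of Lemma 2

Projection onto $\Theta$ does not increase the distance to $\theta^*$. By (4), for large $t$,
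$$\|w_{t+1}\|^2\le\|w_t\|^2-4\mu_t\|d_t\|^2+4\mu_t^2\|\Phi(x_t)\|^2\|d_t\|^2\le\|w_t\|^2-2\mu_t\|d_t\|^2 .$$
Put $\epsilon_t^2=\|d_t\|^2/(1+\nu\|x_t\|^2)$. Then $\sum_t\eta_t\epsilon_t^2<\infty$, and Kronecker's lemma gives $\sum_{t\le T}\epsilon_t^2=o(T^\alpha)$. Choose a norm $|\cdot|$ in which $M$ contracts by a factor $\lambda\in(0,1)$.

(a) By convexity, $|e_{t+1}|^2\le\lambda|e_t|^2+|d_t|^2/(1-\lambda)$. Multiplying by $\eta_{t+1}\le\eta_t$ and summing gives $\sum_t\eta_t|e_t|^2<\infty$.

(b) Let $B_t=\max(1,|e_t|)$. Since $x_t=e_t$, there are constants $C,C'$ with
$$|e_{t+1}|\le(\lambda+C\epsilon_t)B_t\le(1+C'\epsilon_t^2)B_t .$$
Hence $\log B_T\le\log B_1+C'\sum_{t<T}\epsilon_t^2=o(T^\alpha)$. ∎

For a constant step size small enough to ensure (4), the argument in (b) gives $\sum_t\epsilon_t^2<\infty$. Then $B_t$ is bounded, so $d_t\to0$ and $e_t\to0$. This is the classical fact quoted in the introduction.

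### 6.2 Derivation of Thm. 1

Part (a) follows from Lem. 1 and Lem. 2(a). Parts (b) and (c) rest on the following lemma.

**Lemma 3.** *Let $\gamma$ be positive and non-decreasing, with $\sum_t\eta_t/\gamma(t)<\infty$. There is $H\ge5$ with the following property. Suppose that in (5) we have $z_t=2^{-h_t}$, where $h_t$ is non-decreasing and $h_t\ge\max(H,\gamma(t))$. Suppose also that $q_1,y_1\in(0,2^{-H})$ and $w_1\in(\frac52,3)$. Then there are times $t_1<t_2<\cdots$ with*
$$q_{t_k}>1,\qquad \tfrac12h_{t_k}\le t_{k+1}-t_k\le h_{t_k+3}+4. \tag{8}$$

*Proof.* We first let $(w_t)$ be an arbitrary sequence in $[2,3]$.

Suppose $y_n\in[0,1]$ and $q_n\in(0,1]$, and let $b$ be the first later time with $q_b>1$. For $n\le t\le b$ we have $2q_t\le q_{t+1}\le3(q_t+z_t)$. Thus $b$ is finite, and
$$2^{t-n}q_n\le q_t\le3^{t-n}\bigl(q_n+\tfrac32z_n\bigr)\qquad(n\le t\le b). \tag{9}$$
Moreover, $q_b\le4$, $2<q_{b+1}\le13$ and $0<q_{b+2}\le40$. Since $\chi(y_{b+2})=\chi(q_{b+1})=0$, we obtain
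$$0<q_{b+3}\le3z_{b+2},\qquad 2z_{b+3}\le q_{b+4}\le12z_{b+2}<1 .$$

We can therefore restart at $n=b+4$. Starting from $n=1$, call the successive values of $b$ the times $t_k$. Then (9) gives (8) and $t_1\ge H/2$.

In the growth phase ending at $t_k$, we have $q_t\le4\cdot2^{t-t_k}$ and, for $t\ge2$, $\eta_{t-1}\le(t_k-t+2)\eta_{t_k}$. The next three values of $q$ are at most $40$. So, for an absolute constant $C$,
$$\sum_t\eta_tq_{t+1}^2\le C\sum_k\eta_{t_k}. \tag{10}$$

To bound the right side, set $n_1=1$ and $n_{l+1}=n_l+\delta_l$, where $\delta_l=\lceil\gamma(n_l)/2\rceil$. If $\delta_l\le2\delta_{l-1}$, then
$$\eta_{n_{l+1}}\le\eta_{n_l}\le4\sum_{n_{l-1}\le t<n_l}\eta_t/\gamma(t).$$
At the $k$-th index $l$ with $\delta_l>2\delta_{l-1}$, we have $n_{l+1}\ge2^k$. Together these bounds give $\sum_l\eta_{n_l}<\infty$.

If $H\ge2n_J$, then (8) and monotonicity give $t_k\ge n_{J+k-1}$. So for large $H$, the sums in (10) are below $\frac12$, uniformly over all sequences $(w_t)$ in $[2,3]$.

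Now consider the actual update without projection, which reads $w_{t+1}=w_t-2\eta_tq_{t+1}^2/w_t$. Suppose $T$ is the first time with $w_T<2$. Apply the bound just proved to the sequence $w_1,\dots,w_{T-1},2,2,\dots$. It gives $w_1-w_T<\frac12$, a contradiction. Hence $w_t\in[2,w_1]$ for all $t$. In particular, $\theta_t$ lies between $\theta_1$ and $\theta^*$, so the projection never acts. ∎

*Proof of Thm. 1(b).* Replacing $g(t)$ by $\min(g(t),t)$ preserves convergence of the series, so assume $g(t)\le t$. Convergence also forces $g(t)\to\infty$. Let $\bar g(t)=g(\max(t-3,1))$, take $H$ from Lem. 3 with $\gamma=\bar g/2$, and set
$$\zeta_t=2^{-\max(H+1,\ \bar g(t)-4)} .$$
Consider the open set of initial data given by
$$q_1,y_1\in(0,2^{-H}),\qquad z_1-\zeta_1\in(0,2^{-H-1}),\qquad|\theta_1|<1,\qquad\theta^*-\theta_1\in(\tfrac52,3).$$
Then $z_t$ is decreasing and $\zeta_t\le z_t\le2\zeta_t$. Hence $h_t\ge\max(H,\bar g(t)-5)\ge\gamma(t)$ for all $t$, and $h_t\le\bar g(t)-4$ for large $t$.

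By (8), $t_{k+1}\le t_k+g(t_k)$ for large $k$. For $t_k\le n<t_{k+1}$, this gives $n<t_{k+1}\le n+g(n)$. ∎

*Proof of Thm. 1(c).* Take $\gamma(t)=t$, $\zeta\equiv0$ and $z_1\in(0,2^{-H})$, with the other initial data as above. Then $h_t=h_1+t-1$, and (8) gives $\frac32t_k\le t_{k+1}\le2t_k+h_1+6$. ∎

### 6.3 Derivation of Thm. 2

We analyse the update without projection and check at the end that the projection never acts. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\eta,\alpha,\nu$. We write $\Delta$ for the forward difference in time.

Let $\Psi(Q)=\nu^{-1}\log(1+\nu Q)$, with $\Psi(Q)=Q$ if $\nu=0$. This function is increasing and concave, and for $Q>0$,
$$\frac{Q}{1+\nu Q}\le\Psi(Q)\le\bigl(1+\nu\Psi(Q)\bigr)\frac{Q}{1+\nu Q},\qquad \log Q\le C\bigl(1+\Psi(Q)\bigr). \tag{11}$$

Call step $t$, from time $t$ to $t+1$, *$s$-slow* if for both $i=1,2$,
$$|\Delta p_{i,t}|\le s^3,\qquad q_{i,t}\ne0,\qquad|q_{i,t+1}/q_{i,t}-1|\le s^2 .$$

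Put $N=4/(1-\alpha)$. Call a time $n\ge3$ *$(i,s,L)$-ready* if:

- (R1) steps $n-2$ and $n-1$ are $s$-slow;
- (R2) $p_{j,n}=s>0$ and $\frac14s^2<\frac32s-p_{i,n}<s^2$;
- (R3) $q_{i,n}^2\le e^{-L}$ and $q_{j,n}^2\le s^{10}$;
- (R4) $L\ge\max(s^{-N},s^3n)$.

**Lemma 4 (One burst).** *There is $\bar s\in(0,\frac1{10})$, depending only on $\eta,\alpha,\nu$, with the following property. If $n$ is $(i,s,L)$-ready and $s\le\bar s$, then there are times $m,n'$ with $n+L\le m<n'$ such that:*

*(i) $n'$ is $(j,s',L')$-ready, where $0.6s\le s'\le0.7s$ and $L'\ge L/\sqrt s$;*

*(ii) $\eta_m\Psi(q_{i,m}^2)\ge cs^3$;*

*(iii) $|p_{1,t}|,|p_{2,t}|\le2s$ and $\mu_t\|x_t\|^2\le s^3$ for $n\le t\le n'$;*

*(iv) $\|x_t\|\le s$ for $n\le t\le n+L$.*

*Proof.* By symmetry, let $i=1$. We take $\bar s$ as small as the estimates require. Put
$$\rho_t=p_{1,t}/s,\qquad V_{k,t}=2\mu_tq_{k,t}^2\quad(k=1,2),\qquad E_t=2\eta_t\Psi(q_{1,t}^2).$$
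Let $T\le\infty$ be the first time $t\ge n$ at which one of the following conditions fails:
$$0.6\le\rho_t\le1.5,\qquad|p_{2,t}-s|\le s^{5/2},\qquad E_t\le\tfrac14s^3,\qquad\sum_{l=n}^tq_{2,l}^2\le s^7. \tag{12}$$
Readiness gives $T>n$. For $n\le t<T$, equation (7) yields
$$\begin{aligned}a_1(p_t)&=\tfrac7{144}s^2(\rho_t-\beta)(3-2\rho_t)+O(s^3),\\ a_2(p_t)&=\tfrac7{144}s^2(1-\beta\rho_t)(3\rho_t-2)+O(s^3).\end{aligned} \tag{13}$$
In particular, both rates are at most $s^2/10$ in absolute value.

**Step 1: Reduced equations.** We show by induction that every step $t\in[n,T)$ is $s$-slow. Suppose steps $t-2$ and $t-1$ are. Then $p_{t-2}$ and $p_{t-1}$ equal $p_t+O(s^3)$, and $q_{k,t-2}$ and $q_{k,t-1}$ equal $(1+O(s^2))q_{k,t}$. Substituting into (6) gives
$$y_{k,t}=O(s)\,q_{k,t},\qquad z_{k,t}=O(s^2)\,q_{k,t},\qquad \frac{q_{k,t+1}}{q_{k,t}}=1+a_k(p_t)+O(s^4). \tag{14}$$

The gradient of $\|\Phi(x)w\|^2$ with respect to $w$ is $\sum_k\bigl(2r_kq_k^2v_k+O(y_k^2+z_k^2)\bigr)$. Hence
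$$\Delta p_{1,t}=-r_{1,t}V_{1,t}+O(s^2V_{1,t}+V_{2,t}),\qquad \Delta p_{2,t}=O(s^2V_{1,t}+V_{2,t}). \tag{15}$$
Here $r_{1,t}=1+O(s)$, $V_{1,t}\le E_t\le s^3/4$ and $V_{2,t}=O(s^7)$. So step $t$ is $s$-slow, and in fact
$$|q_{k,t+1}/q_{k,t}-1|\le s^2/4. \tag{16}$$

**Step 2: Drift of the estimate.** By (12), $\sum_{n\le t<T}V_{2,t}=O(s^7)$. By (15), $\Delta p_{1,t}\le-\frac12V_{1,t}+O(V_{2,t})$. Also $p_{1,t}\ge0.6s-s^3$ up to and including time $T$. Summing (15) therefore gives, for $n\le t\le t'\le T$,
$$\sum_{n\le l<T}V_{1,l}=O(s),\qquad p_{1,t'}\le p_{1,t}+O(s^7),\qquad p_{2,t}=s+O(s^3). \tag{17}$$

With (R2), it follows that $\rho_t<1.5$ and $3p_{2,t}-2p_{1,t}\ge s^2/3$ up to time $T$. If $t<T$ and $\rho_t\ge1.2$, then (7) and (13) give $a_1(p_t)\ge cs^3$ and $a_2(p_t)\le-cs^2$. So for such $t$, with a fixed $c_1>0$,
$$q_{1,t+1}^2\ge e^{c_1s^3}q_{1,t}^2,\qquad q_{2,t+1}^2\le e^{-c_1s^2}q_{2,t}^2. \tag{18}$$

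**Step 3: The wait.** Let $m_0$ be the first time $t\ge n$ at which $q_{1,t}^2\ge s^{10}$, or $\rho_t\le1.2$, or $t=T$. By (18), $m_0$ is finite. By (R3) and (16), $q_{1,m_0}^2\le2s^{10}$. Summing geometric series gives
$$\sum_{t=n}^{m_0}q_{1,t}^2=O(s^7),\qquad\sum_{t=n}^{m_0}q_{2,t}^2=O(s^8).$$
Thus $p_t=p_n+O(s^7)$ and $E_t=O(s^{10})$ on $[n,m_0]$. This excludes the last two alternatives in the definition of $m_0$, so $q_{1,m_0}^2\ge s^{10}$.

On this interval $a_1(p_t)=O(s^3)$, by (R2). Hence (14), (R3) and (R4) give
$$m_0-n\ge cL/s^3\ge L. \tag{19}$$
This proves (iv).

**Step 4: An approximate conservation law.** We adapt the familiar first integral of a scalar adaptive loop. Let $m_0\le t<T$. By (12) and (14),
$$1+\nu\|x_t\|^2=(1+\nu q_{1,t}^2)(1+O(s^2)).$$
Also $\Psi(q_{1,t}^2)=E_t/(2\eta_t)=O(t^\alpha)$. So (11) gives
$$E_t\le Ct^\alpha V_{1,t}. \tag{20}$$

The mean value theorem and (14) yield
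$$2\eta_t\bigl(\Psi(q_{1,t+1}^2)-\Psi(q_{1,t}^2)\bigr)=\bigl(2a_1(p_t)+O(s^4)\bigr)V_{1,t}.$$
The change from $\eta_t$ to $\eta_{t+1}$ contributes $O(E_t/t)$ to $\Delta E_t$. Since $t\ge L\ge s^{-N}$, (20) shows that this is $O(s^4V_{1,t})$. Therefore
$$\Delta E_t=\bigl(2a_1(p_t)+O(s^4)\bigr)V_{1,t}. \tag{21}$$

Define
$$U(b)=\int_b^{3s/2}\frac{2a_1(v,s)}{1+v-\beta s}\,dv .$$
On $[s/2,2s]$ we have $U''=O(s)$. By (17), $U'(p_{1,t})=-2a_1(p_t)/r_{1,t}+O(s^4)$. As $|\Delta p_{1,t}|\le s^3$, Taylor's formula and (15) give
$$\Delta U(p_{1,t})=\bigl(2a_1(p_t)+O(s^4)\bigr)V_{1,t}+O(s^2V_{2,t}). \tag{22}$$

At time $m_0$ we have $E_{m_0}=O(s^{10})$. Also $U(p_{1,m_0})=O(s^5)$, because an integrand of size $O(s^3)$ is integrated over a length $O(s^2)$. Subtracting (22) from (21), summing and using (17), we find $E_t=U(p_{1,t})+O(s^5)$ for $m_0\le t\le T$. Expanding the integrand in $s$ turns this into
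$$E_t=\tfrac7{72}s^3\bigl(G(\rho_t)+sK(\rho_t)+O(s^2)\bigr), \tag{23}$$
where
$$G(\rho)=\int_\rho^{3/2}(v-\beta)(3-2v)\,dv=\tfrac23\bigl(\tfrac32-\rho\bigr)^2\bigl(\rho-\tfrac23\bigr),$$
$$K(\rho)=\int_\rho^{3/2}(v-\beta)(3-2v)\Bigl(\tfrac87(1-\beta v)-(v-\beta)\Bigr)dv .$$

Since $G<1$ on $[\frac12,\frac32]$, (23) gives $E_t<s^3/4$. Since $E_t\ge0$, it also gives $\rho_t\ge\frac23-O(s)$. Together with Step 2, this shows that *only the last condition in (12) can fail at time $T$*.

**Step 5: The second block stays small.** Let $m\ge m_0$ be the first time $t\ge n$ with $\rho_t\le1.2$ or $t=T$. It is finite. Otherwise (18) and (11) would make $\Psi(q_{1,t}^2)$ grow at least linearly, and $E_t$ would be unbounded because $\alpha<1$.

By (18), $\sum_{t=n}^mq_{2,t}^2=O(s^8)$. Hence $m<T$ and $\rho_m\in[1.2-s^2,1.2]$. Now (23) proves (ii).

Put
$$W=m-n,\qquad n'=m+\lfloor sW\rfloor,\qquad L'=\tfrac12c_1s^2W .$$
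By (19) and (R4),
$$W\ge cL/s^3\ge s^{-N},\qquad n'=O(W),\qquad\log(1/s)\le W^\alpha\le s^4W. \tag{24}$$
For $m\le t\le\min(n',T)$, (18) and (16) give
$$q_{2,t}^2\le\exp\bigl(-c_1s^2W+s^3W\bigr)\le e^{-L'}. \tag{25}$$
Since $s^2W\ge\sqrt W$, these terms sum to at most $We^{-c_1\sqrt W/2}\le W^{-2}\le s^8$. So the last condition in (12) does not fail by time $n'$, and $T>n'$. Statement (iii) follows from (12) and (14).

**Step 6: The burst ends before time $n'$.** On $[m,n']$ we have $\rho_t\le1.21$, by (17). As long as $\rho_t\ge0.8$, equations (23), (20) and (24) give $V_{1,t}\ge cs^3W^{-\alpha}$. Since $\sum V_{1,t}=O(s)$, the ratio $\rho_t$ falls below $0.8$ within $O(s^{-2}W^\alpha)=O(s^2W)$ steps of $m$.

From then until $n'$ we have $\rho_t\le0.81$, so $a_1(p_t)\le-cs^2$. By (11) and (12), $\log q_{1,t}^2\le CW^\alpha$. After a further
$$O\bigl(s^{-2}(W^\alpha+\log(1/s))\bigr)=O(s^2W)$$
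steps, $q_{1,t}^2$ is below $(s/2)^{10}$, and it keeps decreasing until $n'$. As $s^2W$ is negligible compared with $\lfloor sW\rfloor$,
$$q_{1,t}^2\le(s/2)^{10}\qquad(n'-2\le t\le n'). \tag{26}$$

**Step 7: The new configuration.** By (26), $E_{n'}=O(s^{10})$. So (23) gives $G(\rho_{n'})+sK(\rho_{n'})=O(s^2)$, with $\rho_{n'}\in[0.6,0.81]$. The only zero of $G$ in this interval is $\frac23$, and $G'(\frac23)=\frac23(\frac56)^2$.

To compute $K(\frac23)$, use $G(\frac23)=0$ and the identity
$$\tfrac87(1-\beta v)-(v-\beta)=\tfrac87(1-\beta^2)-\tfrac{131}{63}(v-\beta).$$
They give
$$K\bigl(\tfrac23\bigr)=-\tfrac{131}{63}\int_{2/3}^{3/2}(v-\beta)^2(3-2v)\,dv=-\tfrac{131}{63}\cdot\tfrac1{18}\bigl(\tfrac56\bigr)^4 .$$
Consequently,
$$s':=p_{1,n'}=\tfrac23s+\kappa s^2+O(s^3),\qquad\kappa=-\frac{K(2/3)}{G'(2/3)}=\frac{3275}{27216}.$$
In particular, $0.6s\le s'\le0.7s$. As $p_{2,n'}=s+O(s^3)$,
$$\tfrac32s'-p_{2,n'}=\bigl(\tfrac{27}8\kappa+O(s)\bigr)s'^2,\qquad\tfrac{27}8\kappa=0.406\ldots\in\bigl(\tfrac14,1\bigr).$$

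This is (R2) at time $n'$, with the blocks exchanged. Condition (R3) follows from (25) and (26). For (R1), use (16) and $s^2/4\le s'^2$, and note that steps $n'-2$ and $n'-1$ move $p$ by $O(s^7)$. Finally, (24) gives
$$L'\ge cL/s\ge L/\sqrt s\ge s'^{-N}\qquad\text{and}\qquad L'\ge cs^2n'\ge s'^3n' .$$
This proves (R4) and completes (i). ∎

*Proof of Thm. 2.* Fix $s\in(0,\bar s)$ and put $L=2s^{-N}$. Take
$$\theta_1=0,\qquad\theta^*=(6,0)+\bigl(\tfrac32s-\tfrac12s^2\bigr)v_1+sv_2,$$
and let both blocks of $x_1$ equal $(\epsilon,0,0)$. By (6), $q_{i,1}=q_{i,2}=q_{i,3}=\epsilon$, and the first two updates move $p$ by $O(\epsilon^2)$.

For every sufficiently small $\epsilon>0$, time $3$ is therefore $(1,s_0,L)$-ready, where $s_0=p_{2,3}<\bar s$, and all the defining inequalities are strict. By continuity, the same holds on a neighbourhood of these initial data, with $s_0$ again defined as $p_{2,3}$. Our open set is the union of these neighbourhoods, restricted to $\|\theta^*-(6,0)\|<1$.

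Iterating Lem. 4 gives ready times $n_k$, scales $s_k$, levels $L_k$ and burst times $m_k\ge L_k$, with
$$0.6^ks_0\le s_k\le0.7^ks_0,\qquad L_{k+1}\ge L_k/\sqrt{s_k}. \tag{27}$$

By (iii), $\|w_t-(6,0)\|\le4s_0<1$ for $t\ge3$. So $\theta_t$ stays in the interior of $\Theta$, and the projection never acts. Statement (iii) also gives $w_t\to(6,0)$ and $\mu_t\|x_t\|^2\to0$. Since $s_k\to0$ and $L_k\to\infty$, statement (iv) gives i.p.-convergence. This proves (a).

By (27), $\log m_k\ge\log L_k\ge ck^2$ and $\log(1/s_k)\le Ck$ for large $k$. Statement (ii) then yields
$$\Psi\bigl(\|e_{m_k}\|^2\bigr)\ge c\,s_k^3\,m_k^\alpha\ge m_k^\alpha\exp\bigl(-C\sqrt{\log m_k}\bigr)$$
for all large $k$. After adjusting $C$, this is (b) when $\nu=0$ and (c) when $\nu>0$. ∎
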